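\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Max-Cost Discrete Function Evaluation:\\
the Greedy Bound from One Extremal Subset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nan, Wang and Saligrama showed that greedy splitting on any non-negative,
monotone, supermodular impurity function with polynomially bounded integer
values gives a decision tree whose max-cost is within $O(\log n)$ of optimal.
We give a simpler proof. Earlier analyses let an adversary answer the tests of
an optimal tree and add up the progress along the resulting path. We replace
that argument by one choice. Take the subset of the current objects that is
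cheapest to resolve per unit of impurity. The first test of its optimal tree
has a good greedy score, as one line of inequalities shows. The proof covers
multiway tests and arbitrary non-negative costs, and gives a harmonic number as
the approximation factor.
\end{abstract}

\section{Introduction}

A physician who orders tests one at a time, each chosen in light of the earlier
results, is running a decision tree. When tests take money or time and no
reliable prior is available, it is natural to judge the tree by its most
expensive case. This is the max-cost Discrete Function Evaluation Problem
(DFEP).

An instance has a set $S$ of $n$ objects, divided into classes, and a finite
set $T$ of tests that together distinguish all the objects. A test $t$ has
finitely many outcomes and a cost $c(t)\ge 0$. A decision tree carries a test
at each internal node, and an object pays for every test it meets between the
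root and its leaf. The \emph{max-cost} of the tree is the largest amount paid
by any object.

For exact classification, no polynomial-time algorithm approximates the optimal
max-cost within $o(\log n)$ unless $P=NP$ \citep[see][]{CLS14}. Greedy
algorithms attain $O(\log n)$ \citep{Mos10,SLC14}. The main theorem of
\citet[Theorem 2.2]{NWS15a} extends this guarantee to all non-negative,
monotone, supermodular impurity functions $F$ with polynomially bounded integer
values. The difficulty lies in a progress bound: on each impure set $G$, some
test costs at most $OPT(G)/F(G)$ per unit of impurity removed, whatever its
outcome.

The proofs of such bounds that we know use an adversary. They select a bad
outcome for each test, follow these outcomes through an optimal tree, compare
every test on that path with the greedy test, and sum the comparisons. Our
contribution is to name a good test directly. The first test of an optimal tree
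for $G$ will not do, because it may achieve little and leave the tree to catch
up later. But on a subset $A\subseteq G$ that minimizes $OPT(A)/F(A)$ there can
be no catching up, since no part of $A$ can be resolved at a better rate. So
the first test for $A$ is efficient on $A$, and by supermodularity it is
efficient on $G$. The argument examines one test and uses supermodularity once.
It needs no adversary, and no path, sum or induction in the optimal tree.

The closest earlier proof is the path argument of \citet{SLC14} for the Pairs
impurity, which \citet{NWS15a,NWS15b} carried over to supermodular functions.
For interactive submodular cover, \citet{GB10}, following \citet{Han06}, encode
the adversary as an oracle and pass through an intermediate quantity, the
General Cover Cost. \citet{YT22} build an adversarial realization by simulating
the optimal policy. For object identification with unit-cost binary tests,
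\citet{BM18} also take an extremum over subsets. Their density compares the
size of a subset with its best single split, and an adversary relates it to the
optimum. \citet{Szy26} gives a simple analysis of a different algorithm for
object identification, using a path in the optimal tree and a maximum coverage
subroutine.

The progress bound itself is therefore known, and we claim only its proof. The
way supermodularity transfers a drop in impurity from a subset to a superset is
taken from \citet{NWS15a}. The final harmonic sum is the classical one for set
cover \citep{Chv79}, used for trees by \citet{SLC14}. Choosing a set of extremal
ratio is an old device in other settings, such as scheduling \citep{Sid75}. No
result of these papers is assumed below.

\paragraph{Organization:}
Section~\ref{sec:greedy} contains the whole proof of the main theorem.
Section~\ref{sec:admissible} checks its hypotheses for the standard impurity
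functions, and Section~\ref{sec:tradeoff} recovers the trade-off between error
and cost. The Appendix gives counterexamples to two side claims of
\citet{NWS15a}; neither affects their main theorem.

\section{Greedy Algorithm and Analysis}\label{sec:greedy}

Let $F$ be a non-negative function on the subsets of $S$. We assume that it is
\emph{monotone}, meaning $F(A)\le F(B)$ for $A\subseteq B$, and
\emph{supermodular}, meaning $F(A)+F(B)\le F(A\cup B)+F(A\cap B)$ for all $A,B$.
Write $G^i_t$ for the set of objects in $G$ on which test $t$ has outcome $i$.

A tree for $G$ is \emph{feasible} if the set of objects at each leaf has
impurity zero. Let $OPT(G)$ be the least max-cost of a feasible tree, so
$OPT(G)=0$ when $F(G)=0$. The problem presupposes a feasible tree for $S$. By
monotonicity that tree is feasible for each $G\subseteq S$, so $F(\emptyset)=0$
and $OPT(G)\le OPT(S)$. Nodes that send all their objects down one branch are
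useless, and we omit them from optimal trees.

The \emph{score} of a test $t$ on $G$ is
\[
R_G(t)=\max_i \frac{c(t)}{F(G)-F(G^i_t)},
\]
taken to be $\infty$ if a denominator is zero. Algorithm~\ref{alg:greedy} is
that of \citet{NWS15a}. They also discard tests already used, which makes no
difference because these have infinite score. Let $Cost_F(S)$ be the max-cost
of the tree built on $S$, with ties broken arbitrarily.

\begin{algorithm}[h]
\caption{\textsc{GreedyTree}$(G)$}\label{alg:greedy}
\begin{algorithmic}[1]
\If{$F(G)=0$} \Return a leaf \EndIf
\State Place at the root a test $\tau$ that minimizes $R_G(\tau)$
\For{each outcome $i$ with $G^i_\tau\ne\emptyset$}
\State Attach \textsc{GreedyTree}$(G^i_\tau)$ as a child
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:progress}
If $F(G)>0$, then some test $t$ has $R_G(t)\le OPT(G)/F(G)$.
\end{lemma}

\begin{proof}
Let $\lambda$ be the minimum of $OPT(A)/F(A)$ over all $A\subseteq G$ with
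$F(A)>0$, and let $A$ be a smallest set attaining it. Let $t$ be the first test
of an optimal tree for $A$. For every outcome $i$,
\begin{equation}\label{eq:chain}
c(t)\;\le\;OPT(A)-OPT(A^i_t)
\;\le\;\lambda\bigl(F(A)-F(A^i_t)\bigr)
\;\le\;\lambda\bigl(F(G)-F(G^i_t)\bigr).
\end{equation}
The first inequality holds because the tree pays $c(t)$ and must then resolve
$A^i_t$. The second holds because $OPT(B)\ge\lambda F(B)$ for all
$B\subseteq G$, with equality at $B=A$. The third is supermodularity and
monotonicity: since $A\cap G^i_t=A^i_t$ and $A\cup G^i_t\subseteq G$, we have
$F(A)+F(G^i_t)\le F(G)+F(A^i_t)$.

Both drops in impurity are positive, even if $c(t)=0$, since $F(A^i_t)=F(A)$
would make $A^i_t$ a smaller minimizer. Dividing gives
$R_G(t)\le\lambda\le OPT(G)/F(G)$.
\end{proof}

The set $A$ appears only in the analysis and is never computed. We now state
the main theorem. Integrality of $F$ is the standing assumption of
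\citet{NWS15a}. Write $H(m)=\sum_{k=1}^m 1/k$, with $H(0)=0$.

\begin{theorem}\label{thm:main}
If $F$ is non-negative, monotone, supermodular and integer-valued, then
\[
Cost_F(S)\le H(F(S))\,OPT(S).
\]
In particular, \textsc{GreedyTree} is an $O(\log n)$-approximation whenever
$\log F(S)=O(\log n)$.
\end{theorem}

\begin{proof}
Suppose an object passes, through the greedy test $\tau$, from a node of
impurity $x$ to a child of impurity $y$. By Lemma~\ref{lem:progress}, the score
of $\tau$ is at most $OPT(S)/x$. Hence $y<x$ and
\begin{equation}\label{eq:step}
c(\tau)\;\le\;\frac{x-y}{x}\,OPT(S)
\;\le\;\Bigl(\frac1{y+1}+\dots+\frac1x\Bigr)OPT(S).
\end{equation}
As the impurity falls from $F(S)$ to $0$, each term of $H(F(S))$ is used
exactly once.
\end{proof}

This completes the proof of the main theorem. Only the second inequality in
\eqref{eq:step} used integrality, so real values are covered as well.

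\begin{corollary}\label{cor:real}
Let $F$ be non-negative, monotone, supermodular and real-valued, and let
$0<a\le b$. In the greedy tree, an object pays at most $(1+\ln(b/a))\,OPT(S)$
at nodes with impurity in $[a,b]$. In particular, if $\beta$ is the least
positive value of $F$, then $Cost_F(S)\le(1+\ln(F(S)/\beta))\,OPT(S)$.
\end{corollary}

\begin{proof}
These nodes are consecutive on the object's path. Bound $(x-y)/x$ by $1$ at the
last of them and by $\ln(x/y)$ at the others, and add.
\end{proof}

If tests are binary, the costs may also depend on the outcome, as in
\citet{SLC14}. Replace $c(t)$ by the cost $c^i(t)$ of outcome $i$ throughout.
Both outcomes of the first test for $A$ occur in $A$, so \eqref{eq:chain} still
holds and the rest is unchanged.

\section{\emph{Admissible} Functions}\label{sec:admissible}

Let $\mathcal K$ be the family of non-negative, monotone, supermodular
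functions. \citet{NWS15a} call $F\in\mathcal K$ \emph{admissible} if it vanishes
on sets contained in one class and $\log F(S)=O(\log n)$. Their examples come
from the following standard closure properties. Write $[x]_+=\max(x,0)$.

\begin{lemma}\label{lem:closure}
If $F,F'\in\mathcal K$ and $\delta\ge0$, then $F+F'$, $\delta F$, $FF'$ and
$[F-\delta]_+$ belong to $\mathcal K$.
\end{lemma}

\begin{proof}
For an object $s$ and a set $G\not\ni s$, put
$\Delta F(G)=F(G\cup\{s\})-F(G)$. By the usual marginal form of
supermodularity, a non-negative $F$ lies in $\mathcal K$ exactly when, for each
$s$, $\Delta F$ is non-negative and non-decreasing in $G$. Sums and
non-negative multiples preserve this property. So do the other two operations,
because
\begin{align*}
\Delta(FF')(G)&=F(G\cup\{s\})\,\Delta F'(G)+F'(G)\,\Delta F(G),\\
\Delta[F-\delta]_+(G)&=\min\bigl\{\Delta F(G),\,[F(G\cup\{s\})-\delta]_+\bigr\}.
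\qedhere
\end{align*}
\end{proof}

The number $n^i_G$ of objects of class $i$ in $G$ belongs to $\mathcal K$ as a
function of $G$. Hence so does every polynomial in these counts with
non-negative coefficients. This includes Pairs, $\sum_{i<j}n^i_Gn^j_G$, and,
after expansion, Powers, $(\sum_i n^i_G)^l-\sum_i(n^i_G)^l$ for a fixed integer
$l\ge2$. The lemma also covers hinged-Pairs,
\[
P_\alpha(G)=\sum_{i\ne j}
\bigl[[n^i_G-\alpha]_+[n^j_G-\alpha]_+-\alpha^2\bigr]_+,\qquad\alpha\ge0.
\]
These three functions vanish on single-class sets and are at most $n^2$, $n^l$
and $n^2$ respectively. They are therefore admissible.

\section{Trade-off Bounds}\label{sec:tradeoff}

A tree can be much cheaper if its leaves may remain mixed. The results above
apply to both ways of allowing this.

\paragraph{Early-stopping:}
Let $F$ be admissible and integer-valued, and allow leaves of impurity at most
$\delta\ge0$. The allowed trees are exactly the feasible trees for
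$[F-\lfloor\delta\rfloor]_+$. By Lemma~\ref{lem:closure} and
Theorem~\ref{thm:main}, \textsc{GreedyTree} run on this truncated function is
within $O(\log n)$ of the best of them. The Appendix shows that the scores must
be truncated along with the stopping rule.

\paragraph{Hinged-Pairs:}
Let $OPT_{E:\epsilon}(S)$ be the least max-cost of a tree that misclassifies at
most $\epsilon n$ objects. The following is Theorem 4.6 of \citet{NWS15a}, with
a constant that does not depend on $\epsilon$.

\begin{theorem}
Let $\epsilon\ge0$, $\alpha=\epsilon n$ and $F=P_\alpha$. Then
\[
Cost_F(S)\le(2+7\ln n)\,OPT(S)\le(2+7\ln n)\,OPT_{E:\epsilon}(S).
\]
\end{theorem}

\begin{proof}
If a tree makes at most $\alpha$ errors, each leaf has at most one class with
more than $\alpha$ objects. The tree is then feasible for $P_\alpha$, which
gives the second inequality.

For integer $\alpha$, Theorem~\ref{thm:main} gives the first inequality with
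the better factor $1+2\ln n$. For general $\alpha$, a positive term of
$P_\alpha$ with class counts $u,v$ equals $(u+v)(r-\alpha)$, where $r=uv/(u+v)$
is a fraction with denominator at most $n$. Distinct fractions of this kind
differ by at least $n^{-2}$. Let $\alpha+\eta$ be the least one exceeding
$\alpha$. Then every positive term lies in $[\eta,n\eta]$ or is at least
$n^{-2}$. There are at most $n^2$ positive terms, so every positive value of
$P_\alpha$ lies in $[\eta,n^3\eta]\cup[n^{-2},n^2]$. Apply
Corollary~\ref{cor:real} to each interval.
\end{proof}

\section{Conclusion}

The greedy guarantee for supermodular impurities follows from the chain
\eqref{eq:chain} and a harmonic sum. Once the subset of least cost per unit of
impurity is chosen, all that the chain needs from its optimal tree is that the
tree pays for its first test and then finishes the job.

\section*{Appendix}

Two extensions above carry conditions that \citet{NWS15a} do not impose:
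truncated scores for early stopping, and binary tests for outcome-dependent
costs. One example shows that neither condition can be dropped.

Let $n\ge4$ and $S=\{z,s_1,\dots,s_{n-1}\}$, with $z$ alone in one class and
the other objects in a second. Let $F$ be Pairs, so $F(S)=n-1$. Test $t_1$
costs $1$ and asks whether the object is $s_1$. Test $t_2$ costs $n-2$ and
names the object. Then $R_S(t_1)=1$ and $R_S(t_2)=(n-2)/(n-1)<1$, so
\textsc{GreedyTree} chooses $t_2$ and pays $n-2$.

\paragraph{Early stopping with untruncated scores.}
Take $\delta=n-2$. Test $t_1$ alone brings every leaf to impurity at most
$\delta$, at cost $1$. If only the stopping rule is changed, the approximation
ratio is $n-2$. Read in this way, Theorem 4.2 of \citet{NWS15a} fails for
non-uniform costs.

\paragraph{Multiway tests with outcome-dependent costs.}
Require leaves of impurity zero again. Add a test $t_3$ whose outcomes are
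$\{z\}$, $\{s_1\}$ and $\{s_2,\dots,s_{n-1}\}$, at costs $1$, $n-1$ and $1$. Its
score $\max_i c^i(t_3)/(F(S)-F(S^i_{t_3}))$ is $1$, so \textsc{GreedyTree} still
chooses $t_2$. Applying $t_1$, and then $t_3$ unless the object is $s_1$, costs
at most $2$. The ratio is at least $(n-2)/2$. Thus the multiway extension
remarked on after Corollary 3.2 of \citet{NWS15a} fails for this score.

\end{document}
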